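# Which Axiom Forms Make TBox Reasoning Hard? A Complete Classification of Flat Linear Forms in ALC

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight Description Logics are often specified by a list of permitted axiom forms. Baader, Koopmann, Michel, Turhan and Zarrieß showed that small changes to the list for Horn-$\mathcal{FL}_0$ move subsumption from PTime to PSpace and then to ExpTime. We determine the complexity for every finite list of $\mathcal{ALC}$ forms that are *flat* (quantifiers apply only to literals, $\top$ or $\bot$) and *linear* (no placeholder is repeated), where concept placeholders range over names, $\top$ and $\bot$. Subsumption between concept names with respect to general TBoxes is always in PTime, coNP-complete, PSpace-complete or ExpTime-complete, and a table tells which. Unless P = NP, there are exactly eleven maximal tractable classes of such forms up to duality. One of them allows value restrictions on both sides of an axiom, with negated fillers on the right, together with disjunctions of existential restrictions.

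## 1 Introduction

A Description Logic (DL) ontology describes a domain by inclusions between concepts. For example, the axioms

$$\mathit{Meal}\sqsubseteq\exists\mathit{has}.\mathit{Meat}\sqcup\exists\mathit{has}.\mathit{Pulse},\qquad \mathit{VeganMeal}\sqsubseteq\forall\mathit{has}.\neg\mathit{Meat},$$
$$\mathit{Meal}\sqcap\forall\mathit{has}.\neg\mathit{Meat}\sqsubseteq\mathit{VegetarianMeal}$$

say that meals contain meat or pulses, that vegan meals contain no meat, and that meals without meat are vegetarian. The basic reasoning task is subsumption: does a set of such axioms, a TBox, force one concept to be contained in another? In $\mathcal{ALC}$ this problem is ExpTime-complete (Schild 1991).

The search for cheaper fragments has largely proceeded one logic at a time. Subsumption is polynomial in $\mathcal{EL}$ (Brandt 2004), even with $\bot$ and range restrictions (Baader et al. 2008), and in the Horn and Krom dialects of DL-Lite (Artale et al. 2009). It remains ExpTime-complete in $\mathcal{FL}_0$, which has only conjunction and value restrictions (Baader et al. 2005; Hofmann 2005). Krötzsch et al. (2007) found Horn fragments complete for PTime, PSpace and ExpTime.

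Baader et al. (2021) showed how sensitive these results are to the form of the axioms. With the forms $A\sqcap B\sqsubseteq C$ and $A\sqsubseteq\forall r.B$, subsumption is in PTime. Adding $A\sqcap\forall r.B\sqsubseteq\bot$ makes it PSpace-complete. Allowing several, possibly nested, value restrictions in the last form makes it ExpTime-complete. This raises the question whether the complexity can in general be read off from the permitted forms.

We show that it can for all finite sets of flat linear forms, with $\top$ and $\bot$ allowed in place of concept names. The result is an analogue for TBoxes of the theorem of Schaefer (1978), with four complexities in place of two. It also identifies tractable fragments that we have not found in the literature. The three axioms above belong to one of them.

The closest earlier classifications are those of Meier and Schneider (2011) and Meier (2012). They fix the available Boolean operators and quantifiers, and allow them on both sides of an axiom. That setting cannot distinguish a logic from its Horn fragment. Restrictions on the form of clauses have been studied for particular families, including modal Horn clauses (Chen and Lin 1994), DL-Lite (Artale et al. 2009) and linear temporal logic (Artale et al. 2013). Here the forms are chosen freely.

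Section 2 reduces axiom forms to multisets over six letters, and Section 3 states the classification. Section 4 gives the algorithms. Section 5 introduces rules for deriving new forms and proves the lower bounds. Section 6 shows that the two kinds of bounds always meet. Section 7 specializes the result to $\mathcal{FL}_\bot$.

## 2 Preliminaries on ALC and Axiom Forms

### 2.1 Clauses, Shapes, and Witness Trees

We use the standard syntax and semantics of $\mathcal{ALC}$, with infinite sets $\mathsf{N_C}$ of concept names and $\mathsf{N_R}$ of role names. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. We write $A\sqsubseteq_{\mathcal T}B$ if $A^{\mathcal I}\subseteq B^{\mathcal I}$ in all models $\mathcal I$ of $\mathcal T$. A *literal* is a concept name or its negation.

A *clause* is an inclusion $\top\sqsubseteq I_1\sqcup\dots\sqcup I_k$, which we identify with its right-hand side. Each *item* $I_i$ is of one of six kinds, where $A\in\mathsf{N_C}\cup\{\top,\bot\}$.

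| Letter | $n$ | $p$ | $N$ | $P$ | $Z$ | $E$ |
|---|---|---|---|---|---|---|
| Item | $\neg A$ | $A$ | $\forall r.\neg A$ | $\forall r.A$ | $\forall r.\bot$ | $\exists r.A$ or $\exists r.\neg A$ |

The letters $N,P,Z$ are *universal*. The *shape* of a clause is the multiset of its letters, written as a word. For example:

| Axiom | Shape | Axiom | Shape |
|---|---|---|---|
| $A\sqcap B\sqsubseteq C$ | $nnp$ | $\exists r.A\sqsubseteq B$ | $pN$ |
| $A\sqsubseteq\forall r.B$ | $nP$ | $\exists r.\top\sqsubseteq B$ | $pZ$ |
| $\forall r.A\sqsubseteq B$ | $pE$ | $A\sqcap\forall r.B\sqsubseteq\bot$ | $nE$ |

Let $\Gamma$ be a finite set of shapes. An input of $\mathrm{Sub}(\Gamma)$ consists of concept names $A_0,B_0$ and a TBox $\mathcal T$ of clauses with shapes in $\Gamma$. The question is whether $A_0\sqsubseteq_{\mathcal T}B_0$. We write $\mathrm{Sub}^\circ(\Gamma)$ for the restriction in which every existential item has filler $\top$ or $\bot$. All reductions are polynomial-time many-one reductions.

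The *dual* of a shape is obtained by exchanging $n$ with $p$ and $N$ with $P$. Complementing all concept names and exchanging $A_0$ with $B_0$ shows that dual sets of shapes have the same complexity.

Fix an input. Let $J$ be the set of existential items in $\mathcal T$, and write $j\in J$ as $\exists r_j.\ell_j$. The next notion adapts the functional interpretations of Baader et al. (2021), and their device of giving each existential requirement its own successor.

**Definition 2.1.** A *witness tree* is a nonempty prefix-closed set $W\subseteq J^*$ with a set $\lambda(w)$ of concept names for each $w\in W$, subject to the following conditions.

- **W1.** $\lambda(\varepsilon)$ satisfies $A_0\sqcap\neg B_0$, and each $\lambda(wj)$ satisfies $\ell_j$.
- **W2.** Every clause has a true item at every $w\in W$.

Here a literal is true at $w$ if $\lambda(w)$ satisfies it, and $j\in J$ is true if $wj\in W$. An item $\forall r.\ell$ is true if $\lambda(wj)$ satisfies $\ell$ for all $wj\in W$ with $r_j=r$.

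**Lemma 2.1.** $A_0\not\sqsubseteq_{\mathcal T}B_0$ iff there is a witness tree.

*Proof.* A witness tree becomes a countermodel when $r$ is interpreted as $\{(w,wj)\mid wj\in W,\ r_j=r\}$. Conversely, let $d_\varepsilon$ satisfy $A_0\sqcap\neg B_0$ in a model of $\mathcal T$. Whenever $d_w$ satisfies $j\in J$, choose an $r_j$-successor $d_{wj}$ satisfying $\ell_j$. Label $w$ with the names satisfied by $d_w$. Every item of $\mathcal T$ satisfied by $d_w$ is then true at $w$. ∎

### 2.2 Reducing Axiom Forms to Shapes

**Definition 2.2.** A *flat linear form* is an inclusion between combinations, by $\sqcap,\sqcup,\neg$, of expressions $L$, $\exists r.L$ and $\forall r.L$ with $L\in\{A,\neg A,\top,\bot\}$. Here $A$ and $r$ are placeholders, and none occurs twice. An *instance* replaces concept placeholders by names, $\top$ or $\bot$, and role placeholders by role names. Different placeholders may receive the same value.

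For a finite set $\mathfrak F$ of such forms, $\mathrm{Sub}(\mathfrak F)$ is subsumption between concept names with respect to TBoxes of instances.

For each form $C\sqsubseteq D$ in $\mathfrak F$, put $\neg C\sqcup D$ into negation normal form, simplify constants, and distribute to obtain clauses. An item $\exists r.\top$ whose filler is fixed by the form is called *rigid*, and counts as $E$. If every clause with a universal item also has a rigid item, we discard all clauses with rigid items. Let $\Gamma(\mathfrak F)$ be the set of shapes of the remaining clauses.

**Proposition 2.1.** $\mathrm{Sub}^\circ(\Gamma(\mathfrak F))$ reduces to $\mathrm{Sub}(\mathfrak F)$, which reduces to $\mathrm{Sub}(\Gamma(\mathfrak F))$.

*Proof.* For the second reduction, replace each instance by its clauses. If clauses are discarded, then the remaining ones have no universal items. Making every role the full relation then preserves a countermodel and satisfies the discarded clauses.

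For the first reduction, we may need $\exists r.\bot$ at a rigid position. In that case some clause has a universal item and no rigid one. This clause has an instance equivalent to $\forall z.\bot$ for a fresh role $z$. We add that instance and use $\exists z.\top$ for $\exists r.\bot$.

It remains to isolate one clause of a form. Since no item is repeated, an induction on the form shows that exactly this clause remains when all other items are made true. Items of kinds $n,p,N,P$ are made true by constants. For a $Z$-item we use a fresh role, which can be interpreted as empty. For an $E$-item we use $\exists t.\top$ with a fresh role $t$, which can be interpreted as the full relation. The resulting instance implies the clause, and is equivalent to it when the fresh roles are interpreted in this way. ∎

Many languages with nesting are covered as well. Choose the constructors for left-hand sides and for right-hand sides independently from $\sqcap,\sqcup,\exists,\forall$, $\exists r.\top$ and atomic negation, allowing $\top$ and $\bot$ on both sides. Introducing names for subconcepts reduces such a language to finitely many flat linear forms that belong to the language itself.

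## 3 The Classification

We write $[xy]$ for one of the letters $x,y$, and similarly for longer lists. The superscripts $*$, $?$ and $\le2$ mean any number, at most one and at most two of these letters. Let $\mathcal U$ be the set of all shapes that contain a universal letter.

**Table 1.** Each class is the union of the sets in its row.

| Class | Shapes | Distinguishing shapes |
|---|---|---|
| T1 | $[nNZ]^*[pE]^?,\ \ P$ | $nE,\ npN$ |
| T2 | $[nNZ]^*p^?,\ \ [NZ]^*[PE]$ | $E,\ NNP$ |
| T3 | $[nE]^*[pNZ]^?,\ \ P$ | $pE,\ nN$ |
| T4 | $[nE]^*p^?,\ \ E^*[NPZ]$ | $EEP,\ nnpE$ |
| T5 | $E^*[np]^{\le2},\ \ E^*[NPZ]$ | $EEP,\ nnE,\ pp$ |
| T6 | $n^*p,\ \ n^*[NZE]^{\le2},\ \ P$ | $EE,\ NN$ |
| T7 | $[npZE]^{\le2},\ \ N,\ \ P$ | $EE,\ nZ,\ pZ$ |
| T8 | $Z^*[npNP]^{\le2},\ \ Z^*E$ | $E,\ nN,\ pP$ |
| T9 | $[nNZ]^*,\ \ Z^*[nN]^?[pP],\ \ Z^*E$ | $E,\ nP,\ nnn$ |
| T10 | $n^*p^?,\ \ \mathcal U$ | $nnP,\ nnp$ |
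| T11 | $[np]^{\le2},\ \ \mathcal U$ | $nnP,\ nn,\ pp$ |
| C1 | $[npE]^*,\ \ E^*[NPZ]$ | |
| C2 | $n^*p,\ \ [nNZE]^*,\ \ P$ | |
| C3 | $[npZE]^*,\ \ N,\ \ P$ | |
| C4 | $[np]^*,\ \ [NPZE]^*$ | |
| C5 | $[npZ]^*,\ \ [NPZ]^*,\ \ Z^*E$ | |
| C6 | $[np]^*,\ \ \mathcal U$ | |
| S1 | $n^*p,\ \ [nNZ]^*[PE]^?$ | |
| S2 | $[nZ]^*[pE],\ \ [nNZ]^*P^?$ | |

A *T-class* is one of T1–T11 or its dual. *C-classes* and *S-classes* are defined in the same way.

**Theorem 3.1.** Let $\Gamma$ be a finite set of shapes.

1. If $\Gamma$ is contained in a T-class, then $\mathrm{Sub}(\Gamma)$ is in PTime.
2. Otherwise, if $\Gamma$ is contained in a C-class, then $\mathrm{Sub}(\Gamma)$ is coNP-complete.
3. Otherwise, if $\Gamma$ is contained in an S-class, then $\mathrm{Sub}(\Gamma)$ is PSpace-complete.
4. Otherwise, $\mathrm{Sub}(\Gamma)$ is ExpTime-complete.

The lower bounds hold for $\mathrm{Sub}^\circ(\Gamma)$. Hence the same classification holds for $\mathrm{Sub}(\mathfrak F)$, with $\Gamma=\Gamma(\mathfrak F)$, for every finite set $\mathfrak F$ of flat linear forms.

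**Corollary 3.1.** If P ≠ NP, the T-classes are exactly the maximal sets of shapes all of whose finite subsets are tractable. There are eighteen of them, and eleven up to duality.

*Proof.* A set that lies in no T-class has a finite subset that lies in none. No T-class contains another, since each of T1–T11 is the only T-class containing its distinguishing shapes. The self-dual ones are T5, T7, T8 and T11. ∎

**Example 3.1.** T1 is $\mathcal{EL}$ with $\bot$ and range restrictions, and T10 contains Horn-$\mathcal{FL}_0$. The normal forms of $\mathcal{FL}_\bot$ give $\{nnp,pE,nP\}$, which lies in no class. Replacing $A\sqsubseteq\forall r.B$ by $A\sqsubseteq\forall r.\neg B$ gives a subset of T3. The axioms in the introduction have shapes $nEE$, $nN$ and $npE$, which also lie in T3.

## 4 Subsumption Algorithms

In this section $\Gamma$ is a fixed finite subset of the class under discussion. Clauses therefore have bounded length, and the formulas below can be put into conjunctive normal form in polynomial time.

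We delete clauses containing $\top$ or $\forall r.\top$, delete items $\bot$ and $\exists r.\bot$, and treat every $\forall r.\bot$ as a $Z$-item. This does not lead out of any class in Table 1.

A *range clause* consists of a single universal item. For $j\in J$, let $F_j$ be the conjunction of $\ell_j$ and all $\ell$ such that $\forall r_j.\ell$ is a range clause. Put $F_0=A_0\sqcap\neg B_0$, where $0$ is an additional index for the root.

### 4.1 Reductions to Known Problems

**Lemma 4.1.** Subsumption is in PTime for T1, T10 and T11, and in coNP for C6.

*Proof.* For T1, move the $n$-, $N$- and $Z$-items to the left-hand side. Replace $\exists r.\neg A$ by $\exists r.X$ and add $X\sqcap A\sqsubseteq\bot$, with $X$ fresh. The result is an $\mathcal{EL}$ TBox with $\bot$ and range restrictions, for which subsumption is in PTime (Baader et al. 2008).

In the other classes, every clause either has a universal item or is propositional. A one-element interpretation with empty roles satisfies all clauses of the first kind. So a countermodel exists iff $F_0$ and the propositional clauses are jointly satisfiable. This formula is Horn for T10 and a 2-CNF for T11. ∎

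### 4.2 Deriving the Absence of Successors

**Lemma 4.2.** Subsumption is in PTime for T3.

*Proof.* For $i\in J\cup\{0\}$ and $j\in J$, we derive statements $F_i\sqsubseteq A$, $F_i\sqsubseteq\neg j$ and $F_i\sqsubseteq\bot$ by the following rules.

1. Derive $F_i\sqsubseteq A$ if the name $A$ is a conjunct of $F_i$.
2. Derive $F_i\sqsubseteq\bot$ if $F_i$ has the conjunct $\bot$, or a conjunct $\neg A$ for which $F_i\sqsubseteq A$ has been derived.
3. From $F_j\sqsubseteq\bot$, derive $F_i\sqsubseteq\neg j$.
4. Suppose that the negations of all $n$- and $E$-items of a clause other than a range clause have been derived for $F_i$. If there is no further item, derive $F_i\sqsubseteq\bot$. If the further item is $A$, derive $F_i\sqsubseteq A$. If it is $\forall r.\bot$, derive $F_i\sqsubseteq\neg j$ for all $j$ with $r_j=r$. If it is $\forall r.\neg A$, do so for those $j$ with $r_j=r$ for which $F_j\sqsubseteq A$ has been derived.

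Saturation takes polynomial time. The rules are sound because every $r_j$-successor that satisfies $\ell_j$ also satisfies $F_j$. Thus the subsumption holds if $F_0\sqsubseteq\bot$ is derived.

Otherwise, take as domain all $i$ for which $F_i\sqsubseteq\bot$ is not derived. Give $i$ its derived names, and an $r_j$-edge to $j$ unless $F_i\sqsubseteq\neg j$ is derived. Rule 3 ensures that the edges stay in the domain. By Rules 1 and 2, each $i$ satisfies $F_i$, so the range clauses hold. In any other clause, an $n$- or $E$-item whose negation is not derived holds at $i$. If there is no such item, Rule 4 makes the remaining item hold. Hence we have a countermodel. ∎

### 4.3 Eliminating Existential Items

The next algorithm follows type elimination (Pratt 1979), but eliminates only members of $J$.

**Lemma 4.3.** Subsumption is in coNP for C1, C2 and C3, and in PTime for T4–T7.

*Proof.* For $K\subseteq J$ and $i\in J\cup\{0\}$ we define a propositional formula $\Lambda_i(K)$ that becomes weaker as $K$ grows. Call $K$ *good* if $\Lambda_i(K)$ is satisfiable for all $i\in K\cup\{0\}$. We show that a witness tree exists iff a good set exists. Given a witness tree, the good set will always be the set of last letters of its nodes.

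*Class C1.* Call a clause *active* if none of its existential items is in $K$. The formula $\Lambda_i(K)$ consists of:

- $F_i$;
- the propositional part of every active clause without a universal item;
- for $i\neq0$, the filler of every item $\forall r_i.\ell$ in an active clause.

In a witness tree, the existential items of an active clause are false everywhere, so the rest of the clause is true everywhere. Hence $\Lambda_i(K)$ is satisfied by the label of any node ending in $i$, or of the root if $i=0$.

Conversely, let $K$ be good. Take $W=K^*$, and label each node by a fixed solution for its last letter, or for $0$ at the root. Inactive clauses have a true existential item, and active clauses hold by construction.

*Class C3.* We use additional variables $e_j$. The formula $\Lambda_i(K)$ consists of $F_i$, the units $\neg e_j$ for $j\notin K$, and all clauses other than range clauses. In these clauses, $j$ is replaced by $e_j$, and $\forall r.\bot$ by $\bigwedge_{r_j=r}\neg e_j$.

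A node of a witness tree supplies a solution through its label and its set of children. Conversely, fix a solution for each $i\in K\cup\{0\}$. Starting from the solution for $0$ at the root, give each node ending in $i$ the label and children prescribed by the solution for $i$. This is a witness tree, where the formulas $F_j$ ensure the range clauses.

*Class C2.* Let $\lambda_i$ be the closure of the positive conjuncts of $F_i$ under the clauses with shape in $n^*p$. In a witness tree, we may shrink the label of every node ending in $j$ to $\lambda_j$, and that of the root to $\lambda_0$. Indeed, W1, the range clauses and the $n^*p$-clauses still hold. The other clauses have only $n$-, $N$-, $Z$- and $E$-items, which stay true when labels shrink.

We can therefore argue as for C3, with two changes. In $\Lambda_i(K)$, concept names are replaced by their truth values in $\lambda_i$. An item $\forall r.\neg A$ is replaced by $\bigwedge\{\neg e_j\mid r_j=r,\ A\in\lambda_j\}$.

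A good set together with solutions is a polynomial certificate for non-subsumption. Moreover, T4 and T5 lie in C1, T6 lies in C2, and T7 lies in C3. The formulas are Horn for T4 and 2-CNFs for T5, T6 and T7. For these classes, start with $K=J$ and repeatedly remove any $j$ for which $\Lambda_j(K)$ is unsatisfiable. By monotonicity, no member of a good set is ever removed. So a good set exists iff $\Lambda_0(K)$ is satisfiable for the final $K$. ∎

### 4.4 Projecting Constraints on a Fixed Tree

**Lemma 4.4.** Suppose that every shape containing $E$ lies in $Z^*E$. Then one can compute in polynomial time a set $K\subseteq J$ such that, if there is a witness tree, there is one with domain $K^*$.

*Proof.* Let $K$ be the least set that contains $j$ whenever there is a clause $\forall s_1.\bot\sqcup\dots\sqcup\forall s_m.\bot\sqcup j$ in which every $s_h$ is the role of a member of $K$. By induction on this definition, every node of a witness tree has a child for each member of $K$. Restrict the tree to $K^*$. Clauses with existential items hold by the choice of $K$. The others are preserved when subtrees are removed. ∎

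**Lemma 4.5.** Subsumption is in PTime for T8 and T9.

*Proof.* Take $K$ from Lemma 4.4. Use one copy of the concept names for a node and one for each of its children $j\in K$. Let $\Theta$ be the CNF that expresses W2 at the node and W1 at the children. All $Z$- and $E$-items have fixed truth values here.

Let $k\ge1$ bound the length of the shapes. For T8, call a propositional clause *short* if it has at most two literals. For T9, call it short if it consists of at most $k$ negative literals, or of one positive and at most one negative literal. In both cases:

- the clauses of $\Theta$ are short;
- resolvents of short clauses are short;
- there are polynomially many short clauses, and entailment from a set of them is decidable in polynomial time.

Start with $\Delta=\emptyset$. Let $\Theta_\Delta$ consist of $\Theta$ and a copy of $\Delta$ for each child. Add to $\Delta$ all short clauses over the variables of the parent that follow from $\Theta_\Delta$, and repeat until nothing changes. This takes polynomial time. By induction, every label in a witness tree on $K^*$ satisfies $\Delta$.

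Conversely, eliminating the children's variables from the final $\Theta_\Delta$ by resolution produces only short clauses, all of which are in $\Delta$. So every label satisfying $\Delta$ extends to a solution of $\Theta$ in which the children again satisfy $\Delta$. We can thus label $K^*$ from the root downwards. A witness tree therefore exists iff $\Delta\wedge F_0$ is satisfiable. ∎

### 4.5 Uniform Witness Trees

**Lemma 4.6.** Subsumption is in coNP for C4 and C5, and in PTime for T2.

*Proof.* Call a witness tree *uniform* if its domain is $K^*$ for some $K\subseteq J$ and $\lambda(wj)$ depends only on $j$. The existence of such a tree is expressed by a formula of polynomial size, with variables $e_i$ and a copy $A^i$ of each name for $i\in J\cup\{0\}$. It asserts $e_0$, the copy of $F_0$ at index $0$, and $e_j\to\ell_j^{\,j}$ for $j\in J$. For each $i$ and each clause, it also asserts that $e_i$ implies the translation of the clause given by

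$$\ell\mapsto\ell^i,\qquad j\mapsto e_j,\qquad\forall r.\ell\mapsto\bigwedge_{r_j=r}(\neg e_j\vee\ell^j).$$

For T2 its CNF is Horn. It remains to turn an arbitrary witness tree into a uniform one.

For C4, let $K$ be the set of children of the root. Keep the root label and label $wj$ by $\lambda(j)$. Propositional clauses hold because all labels are old labels. All other clauses hold as they did at the old root.

For C5, apply Lemma 4.4 and then the same construction. The $Z$- and $E$-items have the same values at all old and new nodes. A clause without $n$ and $p$ holds as it did at the old root. Any other clause has its shape in $[npZ]^*$ and holds because the labels are old labels.

For T2, keep the root label and put
$$K=\{j\mid wj\in W\text{ for all }w\in W\},\qquad\lambda_j=\bigcap_{w\in W}\lambda(wj)\quad(j\in K).$$
The tree $K^*$ with these labels satisfies W1. Suppose that all $n$-, $N$- and $Z$-items of a clause are false at a new node.

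If the shape is in $[nNZ]^*p^?$, these items are false at all old nodes with the same last letter, or at the old root if the new node is the root. So the clause has a $p$-item that is true at all those nodes, and hence at the new node.

If the shape is in $[NZ]^*[PE]$, these items are false at all old nodes. The $P$- or $E$-item is then true at all old nodes, and hence at all new ones. ∎

### 4.6 Exploring a Single Branch

**Lemma 4.7.** Subsumption is in PSpace for S1 and S2.

*Proof.* Each clause has at most one $p$-, $P$- or $E$-item, which we call its *head*. We read a clause with a head as a rule that makes the head true once all other items are false.

For a set $X$ of names, define $\mathrm{cl}(X)$ as follows. For S1, close $X$ under the rules with a $p$-head. For S2, close $X$, together with an initially empty set of children, under the rules with a $p$- or $E$-head, and keep the resulting names. None of these rules inspects the label of a child. The operator $\mathrm{cl}$ is monotone and computable in polynomial time, and every label in a witness tree is closed under it.

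We build a tree from the root downwards, starting with the label $\mathrm{cl}(\{A_0\})$. Given the label of a node, apply the rules with $E$- or $P$-heads at this node until nothing changes. An $E$-head $j$ creates the child $j$, which receives $\ell_j$ if this is a name. A $P$-head adds a name to the relevant children. The labels of the children are kept closed under $\mathrm{cl}$. This computes the children and their labels from the parent's label in polynomial time.

All clauses with a head hold in the resulting tree. For $p$-heads in S2, note that the label of a node is $\mathrm{cl}(X)$ for some $X$, and every child created for the node was already created when computing $\mathrm{cl}(X)$.

Every step is forced, so every witness tree contains this tree, with labels at least as large. The remaining conditions are the clauses without a head and the negative literals in W1. They are preserved when nodes and names are removed. Hence a witness tree exists iff the constructed tree violates none of them.

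A violation is visible from one node and its children. It can be found by guessing a branch and storing only the current node's label and children. The claim follows from Savitch's theorem. ∎

## 5 Lower Bounds

### 5.1 Deriving New Shapes

Call $\Gamma$ *generating* if some shape in it contains $E$ and no universal letter. For generating sets we use the following rules, where $\alpha,\beta$ are possibly empty shapes.

- **R0.** Derive $E$ and $np$.
- **R1.** Delete a letter from a shape, or replace $N$ or $P$ by $Z$.
- **R2.** From $\alpha n$ and $\beta p$, derive $\alpha\beta$.
- **R3.** From $\alpha E$ and $\beta Z$, derive $\alpha\beta$.
- **R4.** From $\alpha N$ and $\beta P$, derive $\alpha\beta Z$.
- **R5.** From $nn$ and $\alpha P$, derive $\alpha N$. From $pp$ and $\alpha N$, derive $\alpha P$.

Rules R3 and R4 generalize the simulations of negation and conjunction by fresh roles used by Meier and Schneider (2011).

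**Lemma 5.1.** If a shape $\gamma$ is derived by one rule from a finite generating set $\Gamma$, then $\mathrm{Sub}^\circ(\Gamma\cup\{\gamma\})$ reduces to $\mathrm{Sub}^\circ(\Gamma)$.

*Proof.* To express $\exists r.\top$, take a shape witnessing that $\Gamma$ is generating. Make its $n$- and $p$-items false by constants, and use $\exists r.\top$ for all its existential items.

For R1, constants delete $n$-, $p$- and $E$-items and turn universal items into $Z$-items. To delete a universal item, use $\forall t.\bot$ for a fresh role $t$ and add the clause $\exists t.\top$.

For R2–R5, replace each clause of the new shape as follows. Here $C$ and $D$ have shapes $\alpha$ and $\beta$, and $X$ and $t$ are fresh for each clause.

| Rule | Clause | Replacement | Interpretation of the fresh name |
|---|---|---|---|
| R2 | $C\sqcup D$ | $C\sqcup\neg X,\ \ D\sqcup X$ | the extension of $C$ |
| R3 | $C\sqcup D$ | $C\sqcup\exists t.\top,\ \ D\sqcup\forall t.\bot$ | a loop at each element outside $C$ |
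| R4 | $C\sqcup D\sqcup\forall r.\bot$ | $C\sqcup\forall r.\neg X,\ \ D\sqcup\forall r.X$ | the $r$-successors of elements outside $D$ |
| R5 | $C\sqcup\forall r.\neg A$ | $C\sqcup\forall r.X,\ \ \neg X\sqcup\neg A$ | the complement of $A$ |

The other half of R5 is dual. Each replacement implies the original clause. Conversely, by Lemma 2.1 we may start from a countermodel that is a tree, and the last column extends it to a model of the replacement. For R4 this uses that every element has at most one predecessor.

It remains to eliminate clauses of shape $np$. If they alone entail $A_0\sqsubseteq B_0$, output a fixed positive instance. Otherwise, replace in $\mathcal T$ each name that they force to be $\top$ or $\bot$ by that constant. The remaining nontrivial $np$-clauses are inclusions between names. Write $\ell\le\ell'$ if they entail $\ell\sqsubseteq\ell'$.

Let $\mathcal T'$ consist of all variants of the other clauses in which each occurrence of a literal $\ell$ is replaced by some $\ell'\ge\ell$. This TBox has polynomial size and follows from $\mathcal T$.

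Conversely, take a witness tree for $\mathcal T'$. Call $\ell$ *firm* at a node if the label satisfies every $\ell'\ge\ell$. Each of the other clauses of $\mathcal T$ stays true everywhere when only firm literals count as true. Otherwise we could replace each of its items by a false variant and obtain a false clause of $\mathcal T'$.

Now label each node with its firm names, and add all names $A\ge A_0$ at the root. The new labels satisfy the inclusions and all firm literals. Condition W1 holds because existential fillers are constants, $B_0$ is not firm at the root, and $A_0\not\le B_0$. This gives a witness tree for $\mathcal T$. ∎

A set of shapes is *closed* if it contains $E$ and $np$ and is closed under R1–R5. We call a set *hard* for a complexity class if $\mathrm{Sub}^\circ$ is hard for some finite subset of it. By Lemma 5.1, a finite generating set inherits hardness from its closure.

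### 5.2 Hard Sets of Shapes

**Lemma 5.2.** A set of shapes is coNP-hard in each of the following cases.

- (a) It contains $ZZ$, $EE$ and a shape of length three over $\{Z,E\}$.
- (b) It contains $nn$ or $NN$, contains $pp$ or $PP$, and contains a shape of length three over $\{n,p\}$ or over $\{N,P\}$. If one of the three chosen shapes is upper-case, it also contains $E$.

*Proof.* Take an instance of 3SAT. For each variable $v$, add a variable $\bar v$ with the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$. Every ternary clause can now be rewritten to have any prescribed pattern of signs.

For (a), translate $v$ to $\exists r_v.\top$ and $\neg v$ to $\forall r_v.\bot$. For (b), treat variables as concept names. Where an upper-case shape is used, prefix each literal by $\forall r$ for one fixed role $r$, and add the clause $\exists r.\top$.

A satisfying assignment gives a one-element model. Conversely, any element of a model supplies a satisfying assignment, where in (b) we take an $r$-successor if $r$ is used. A subsumption between two distinct fresh names therefore holds iff the formula is unsatisfiable. ∎

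**Lemma 5.3.** Let $\Gamma$ be closed and contain $nP$.

- (a) If $\Gamma$ contains $nE$ or $nnP$, then it is PSpace-hard.
- (b) If $\Gamma$ includes one of $\{EE\}$, $\{nnn,pp\}$, $\{nnn,PP\}$ and $\{nnp,pN\}$, then it is ExpTime-hard.

*Proof.* We pass machine configurations along roles, as do Krötzsch et al. (2007). Acceptance in linear space is PSpace-hard for deterministic machines and ExpTime-hard for alternating machines (Chandra et al. 1981).

We may assume that the head stays on the tape, and that each non-accepting state $q$ has exactly two, possibly equal, transitions for each symbol $a$. In a deterministic machine all such states count as existential. The *winning* configurations form the least set that contains all configurations with an accepting state, the existential ones with a winning successor, and the universal ones whose two successors are winning. The machine accepts iff the initial configuration $c_0$ is winning.

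A *move* is a tuple $m=(q,i,a,k)$, where $q$ is non-accepting, $i$ is a tape position and $k\in\{0,1\}$ selects a transition. Let $\bar m=(q,i,a,1-k)$. Suppose that $m$ writes $a'$ and leads to state $q'$ at position $i'$. A configuration $c$ is represented by the set $\hat c$ consisting of one name $\mathit{Head}_{q,i}$ and, for each position $h$, one name $\mathit{Cell}_{h,b}$. We use a role $s$ and a role for each move. All our TBoxes contain

$$\top\sqsubseteq\exists s.\top,\qquad\mathit{Start}\sqsubseteq\forall s.X\quad(X\in\hat c_0),$$
$$\mathit{Go}_m\sqsubseteq\forall m.\mathit{Head}_{q',i'},\qquad\mathit{Go}_m\sqsubseteq\forall m.\mathit{Cell}_{i,a'},\qquad\mathit{Cell}_{h,b}\sqsubseteq\forall m.\mathit{Cell}_{h,b}\quad(h\ne i).$$

We add axioms so that $\mathit{Start}$ is unsatisfiable, and hence subsumed by a fresh name, iff $c_0$ is winning.

When $c_0$ is not winning we give a model. It always has an element labelled $\{\mathit{Start}\}$ with an $s$-edge to $c_0$, and a *sink* satisfying exactly the $\mathit{Cell}$ names. Unless stated otherwise, each element has exactly one successor for each role, namely the sink. Edges to the sink never violate a value restriction whose filler is a $\mathit{Cell}$ name.

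*The cases $nE$ and $EE$.* In the second case, R3 gives $nE$ from $EE$ and $nZ$. Add $\mathit{Head}_{q,i}\sqsubseteq\bot$ for accepting $q$. With new roles $t_{i,a}$, add

$$\mathit{Cell}_{i,a}\sqsubseteq\exists t_{i,a}.\top,\qquad\mathit{Head}_{q,i}\sqsubseteq\forall t_{i,a}.\mathit{Go}_{(q,i,a,k)},\qquad\mathit{Cell}_{h,b}\sqsubseteq\forall t_{i,a}.\mathit{Cell}_{h,b}.\tag{1}$$

For a move $m$ with an existential state, add $\top\sqsubseteq\exists m.\top$. For a move with a universal state, add $\top\sqsubseteq\exists m.\top\sqcup\exists\bar m.\top$. Only universal states require $EE$.

Suppose that an element satisfies $\hat c$, where $c$ has a non-accepting state and scans $a$ at position $i$. It has a $t_{i,a}$-successor that carries the same tape and the names $\mathit{Go}_m$ for both applicable moves. This element in turn has successors representing both next configurations if $c$ is existential, and at least one if $c$ is universal. By induction on the definition of winning, no element satisfies $\hat c$ for a winning $c$.

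If $c_0$ is not winning, take two elements $c,c'$ for every non-winning configuration $c$. Label $c$ by $\hat c$. Label $c'$ by the tape of $c$ and the two applicable $\mathit{Go}$ names. If $c$ scans $a$ at position $i$, its $t_{i,a}$-successor is $c'$, and it has no $t_{i,b}$-successor for $b\neq a$. For an applicable move $m$, the $m$-successor of $c'$ is the next configuration if that is non-winning, and is absent otherwise. The existential axioms hold because $c$ is not winning, and the value restrictions hold by construction.

*The case $nnP$.* Use a deterministic machine and the same TBox, but replace the first two axioms of (1) by
$$\top\sqsubseteq\exists t_{i,a}.\top,\qquad\mathit{Head}_{q,i}\sqcap\mathit{Cell}_{i,a}\sqsubseteq\forall t_{i,a}.\mathit{Go}_{(q,i,a,k)}.$$
The argument is unchanged, except that the missing $t_{i,b}$-edges now go to the sink.

*The cases with $nnn$.* Add $\mathit{Head}_{q,i}\sqsubseteq\bot$ for accepting $q$. For every move $m=(q,i,a,k)$, add $\top\sqsubseteq\exists m.\top$, and add
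$$\mathit{Head}_{q,i}\sqcap\mathit{Cell}_{i,a}\sqsubseteq\mathit{Go}_m\qquad\text{or}\qquad\mathit{Head}_{q,i}\sqcap\mathit{Cell}_{i,a}\sqsubseteq\mathit{Go}_m\sqcup\mathit{Go}_{\bar m}\tag{2}$$
according as $q$ is existential or universal. The same induction excludes winning configurations. It needs (2) only at elements that have a predecessor.

For the model, take the non-winning configurations. Label $c$ by $\hat c$ and by $\mathit{Go}_m$ for each applicable move $m$ that leads to a non-winning configuration. Make that configuration the $m$-successor of $c$.

To express (2), split it into clauses of length at most three using auxiliary names. Replace each positive literal $X$ by $\neg\bar X$, and add $\neg X\sqcup\neg\bar X$. Add also either $X\sqcup\bar X$, or $\forall r.X\sqcup\forall r.\bar X$ for every role $r$ of the TBox. These clauses enforce (2) at all elements with a predecessor. Our model extends to them because each element has exactly one successor per role.

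*The case $\{nnp,pN\}$.* For every move $m$, add $\top\sqsubseteq\exists m.\top$, the first axiom of (2), and $\exists m.\mathit{Win}\sqsubseteq\mathit{Win}_m$. Add $\mathit{Win}_m\sqsubseteq\mathit{Win}$ if the state of $m$ is existential, and $\mathit{Win}_m\sqcap\mathit{Win}_{\bar m}\sqsubseteq\mathit{Win}$ if it is universal. Finally, add $\mathit{Head}_{q,i}\sqsubseteq\mathit{Win}$ for accepting $q$, and $\top\sqsubseteq\forall s.\neg\mathit{Win}$.

By induction, every element satisfying $\hat c$ for a winning $c$ satisfies $\mathit{Win}$. So $\mathit{Start}$ is unsatisfiable if $c_0$ is winning. Otherwise, take all configurations, with the $\mathit{Go}$ names and edges of their applicable moves. Interpret $\mathit{Win}$ as the winning configurations and $\mathit{Win}_m$ as $\exists m.\mathit{Win}$. This is a model. ∎

## 6 Proof of the Classification

The *negative pairs* are $nn,nN,NN$, and the *positive pairs* are $pp,pP,PP$. A *partner* of a letter is a letter that occurs at another position of the same shape. In a closed set, R1 ensures that $y$ is a partner of $x$ iff $xy$ is present. It also ensures that $x$ has no universal partner if $xZ$ is absent.

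We say that $x$ *converts to* $\beta$ if $\alpha x\in\Gamma$ always implies $\alpha\beta\in\Gamma$. In a closed set, the rules give the following conversions.

| Shape present | Conversion |
|---|---|
| $\beta p$ | $n$ to $\beta$ |
| $\beta n$ | $p$ to $\beta$ |
| $\beta P$ | $N$ to $\beta$ |
| $\beta N$ | $P$ to $\beta$ |
| $\beta Z$ | $E$ to $\beta$ |
| $\beta E$ | $Z$ to $\beta$ |
| $nn$ | $P$ to $N$ |
| $pp$ | $N$ to $P$ |

**Lemma 6.1.** Every closed set $\Gamma$ satisfies one of the following.

1. It lies in a T-class.
2. It lies in a C-class and is coNP-hard.
3. It lies in an S-class and is PSpace-hard.
4. It is ExpTime-hard.

*Proof.* The rules and the statement are invariant under duality. We may therefore assume that $\Gamma$ either has no positive pair (Cases 1 and 2) or has both a positive and a negative pair (Cases 3 and 4).

**Case 1: there is no positive pair, and $nP$ is absent.**

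(a) *$PE$ is present.* Then $Z$ converts to $P$, so $nZ$, $pZ$ and $ZZ$ are absent. Universal letters have only $E$ as a partner, and $\Gamma$ lies in T4.

(b) *$PE$ is absent and $pE$ is present.* Then $Z$ converts to $p$, so $pZ$ and $ZZ$ are absent. Each shape has at most one letter from $p,N,P,Z$, and $P$ has no partner. Thus $\Gamma$ lies in T3.

(c) *$PE$ and $pE$ are absent, and $EE$ is present.* Then $Z$ converts to $E$, so $pZ$ and $PZ$ are absent. The only partner of $p$ is $n$, and $P$ has none. Thus $\Gamma$ lies in C2. If $ZZ$ is absent, it lies in T3. If no shape has three letters from $N,Z,E$, it lies in T6. Otherwise Lemma 5.2(a) applies.

(d) *$PE$, $pE$ and $EE$ are absent.* Each shape has at most one letter from $p,P,E$. The shapes $PZ$ and $nE$ are not both present, since they yield $nP$. If $PZ$ is absent, $\Gamma$ lies in T1. If $nE$ is absent, it lies in T2.

**Case 2: there is no positive pair, and $nP$ is present.** Then $nZ$ is present, and both $N$ and $E$ convert to $n$.

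(a) *There is no negative pair.* If $pN$ is absent, the dual set falls under Case 1. Otherwise $pZ$ is present, so $E$ also converts to $p$. Any partner of $E$ other than $Z$ would then give a positive or a negative pair. Each shape has at most one of $n,N$ and at most one of $p,P$. Thus $\Gamma$ lies in T8.

(b) *There is a negative pair.* Then $nn$ is present, so $p$ converts to $n$ and $P$ converts to $N$. If $EE$ is present, Lemma 5.3(b) applies. Assume that it is absent. Then $pE$ is absent, since it would give $nE$ and hence $EE$. Likewise $PE$ is absent, since it would give $NE$ and hence $EE$. So each shape has at most one letter from $p,P,E$.

Suppose that $nE$ and $nnP$ are absent. Then $NE$ is absent, so the only possible partner of $E$ is $Z$. Since $N$ converts to $n$ and $p$ converts to $P$, no shape combines $p$ or $P$ with two letters from $n,N$. Thus $\Gamma$ lies in T9.

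Otherwise $\Gamma$ is PSpace-hard by Lemma 5.3(a). If $pN$ is absent, then $pZ$ or $NE$ is absent by R3, and $\Gamma$ lies in S1 or S2, respectively. If $pN$ is present, then $P$ converts to $p$. Moreover, R4 gives $npZ$, so $E$ converts to $np$. Either of $nnP$ and $nE$ now gives $nnp$, and Lemma 5.3(b) applies.

**Case 3: there are pairs of both signs, and one of $nN,nP,pN,pP$ is present.** By duality, assume that $nN$ or $nP$ is present. Then $nN$ is present, because $nP$ yields it together with either $nn$ or $NN$.

(a) *$nP$ is present.* Rule R4 gives $nnZ$. So $p$, $N$ and $P$ convert to $n$, and $E$ converts to $nn$. If $nnn$ is absent, it follows that $\Gamma$ lies in T8. If $nnn$ is present, Lemma 5.3(b) applies, provided that $pp$ or $PP$ is present. This is so, because $pP$ gives $pN$ by R5 and then $pp$.

(b) *$nP$ is absent.* Then $N$ does not convert to $P$, so $pp$ and $PP$ are absent and $pP$ is present. Now $pN$ is absent, since it would give $pp$. Hence $P$ does not convert to $N$, so $nn$ and $NN$ are absent.

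The only possible pairs over $n,p,N,P$ are therefore $np$, $pP$, $PN$ and $Nn$. They form a cycle of length four, so no shape has three letters from $n,p,N,P$.

Since $nZ$ and $pZ$ are present, $E$ converts to both $n$ and $p$. A partner $n$, $p$, $N$, $P$ or $E$ of $E$ would give $nn$, $pp$, $pN$, $nP$ or $nn$, respectively. Thus $\Gamma$ lies in T8.

**Case 4: there are pairs of both signs, and $nN,nP,pN,pP$ are all absent.** Then $\Gamma$ contains $nn$ or $NN$, and contains $pp$ or $PP$. So $N$ and $P$ convert to each other.

(a) *$PE$ is present.* Then $NE$ is present, and R4 gives $EEZ$. Since $Z$ converts to $P$, both $nZ$ and $pZ$ are absent.

If $ZZ$ is absent, then $\Gamma$ lies in C1. It either lies in T5 or has a shape of length three over $\{n,p\}$, in which case Lemma 5.2(b) applies.

If $ZZ$ is present, then $E$ converts to $Z$, so $nE$ and $pE$ are absent. Thus $\Gamma$ lies in C4, and Lemma 5.2(a) applies.

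(b) *$PE$ is absent and $PZ$ is present.* Then $NE$ is absent. Since $E$ converts to $P$, so are $nE$, $pE$ and $EE$. Thus $\Gamma$ lies in C5. It either lies in T8 or satisfies the hypothesis of Lemma 5.2(b).

(c) *$PE$ and $PZ$ are absent.* Then $N$ and $P$ have no partners, and $\Gamma$ lies in C3. It contains $nn$ and $pp$, so $n$ and $p$ convert to each other. If there is a shape of length three over $\{n,p\}$, Lemma 5.2(b) applies. Assume that there is none.

For $y\in\{Z,E\}$, either of $ny$ and $py$ gives the other. In that event both $n$ and $p$ convert to $y$, and $yy$ is present. Consequently $\Gamma$ lies in T5 if $ZZ$ is absent, and in T8 if $EE$ is absent.

Suppose that both are present. If all shapes have length at most two, $\Gamma$ lies in T7. Otherwise there is a shape of length three, and it contains some $y\in\{Z,E\}$. Its lower-case letters, if any, convert to $y$. So Lemma 5.2(a) applies. ∎

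*Proof of Theorem 3.1.* The upper bounds follow from Section 4, duality, and the ExpTime bound for $\mathcal{ALC}$.

Suppose that $\Gamma$ is not generating. Then it lies in C6. If it lies in none of T10, the dual of T10, and T11, then its shapes over $\{n,p\}$ include one containing $pp$, one containing $nn$, and one of length at least three. Deleting letters by constants and applying Lemma 5.2(b) gives coNP-hardness.

Suppose that $\Gamma$ is generating. A class that does not contain $\Gamma$ does not contain its closure. By Lemma 6.1, the closure is therefore coNP-hard in case 2 of the theorem, PSpace-hard in case 3, and ExpTime-hard in case 4. Lemma 5.1 transfers these bounds to $\mathrm{Sub}^\circ(\Gamma)$. The statement about forms follows from Proposition 2.1. ∎

## 7 Horn and Other Fragments of $\mathcal{FL}_\bot$

Once conjunctions on the right are split, the normalized $\mathcal{FL}_\bot$ axioms of Baader et al. (2021) have shapes in $\Phi=[nE]^*[pPZ]^?$. Here $n$ and $E$ stand for concept names and value restrictions on the left.

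**Theorem 7.1.** Let $\Gamma\subseteq\Phi$ be finite. Then $\mathrm{Sub}(\Gamma)$ is in PTime if one of the following conditions holds for all its shapes.

1. A value restriction occurs on the left only if one occurs on the right (T10).
2. A value restriction occurs on the right only if no conjunct on the left is a concept name (T4).
3. The letter $P$ occurs only with left-hand side $\top$ (T3).
4. The left-hand side has at most one conjunct (the dual of T1).
5. The shape lies in $n^*Z^?$, $n^?[pP]$ or $Z^?E$ (T9).

Otherwise, it is PSpace-complete if $\Gamma\subseteq n^*[pPZ]^?\cup n^*Z^?E$, and ExpTime-complete if not.

*Proof.* Intersect the classes of Table 1 and their duals with $\Phi$.

- T1, T2, T6, T7, C2, C3 and C5 fall inside T3.
- T5, C1, C4 and the duals of T3, T4, T6 and C2 fall inside T4.
- T8 falls inside T9.
- T11, C6 and the dual of T10 fall inside T10.
- The duals of T2, T9, S1 and S2 fall inside the dual of T1.
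- S1 and S2 both give $n^*[pPZ]^?\cup n^*Z^?E$.

Now apply Theorem 3.1. ∎

Horn-$\mathcal{FL}_\bot$ has the shapes $np,nnp,nP,nE$. Up to longer conjunctions of names and axioms $A\sqcap\forall r.B\sqsubseteq\forall s.\bot$, it is thus the unique maximal fragment in the PSpace case.

The ExpTime lower bound of Baader et al. (2021) for Horn-$\mathcal{FL}_\bot^+$ needs neither nesting nor conjunctions of names. The two forms $A\sqsubseteq\forall r.B$ and $\forall r.A\sqcap\forall s.B\sqsubseteq\bot$ suffice, with $\top$ and $\bot$ allowed for the placeholders.

## 8 Conclusions

For every finite set of flat linear $\mathcal{ALC}$ forms, with $\top$ and $\bot$ available, Table 1 determines whether subsumption between concept names is in PTime or complete for coNP, PSpace or ExpTime. Unless P = NP, there are no further tractable fragments of this kind. Membership in a class is a syntactic test, so a reasoner could use it to choose among the algorithms of Section 4. We have not evaluated these algorithms experimentally, and the degree of their polynomial bounds may depend on the length of the forms.

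The classification does not cover inverse roles, ABoxes, forms that force two placeholders to be equal, or nested forms whose normalization leaves the fragment. These are the natural next cases.
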